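# OPTIMAL ALMOST SURE ITERATION COMPLEXITY AS A FUNCTION OF DESIGN SIZE FOR SMOOTH STRONGLY CONVEX ZEROTH-ORDER OPTIMIZATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model-based derivative-free method must decide how many design points to simulate per iteration. We determine what each choice can achieve on smooth strongly convex objectives, when first the tolerance $\epsilon\to0$ and then the dimension $d\to\infty$. For every average design size from $2d+1$ to any fixed power of $d$, we find the optimal coefficient of $\log\log(1/\epsilon)$ in the almost sure iteration complexity, up to a factor $1+o(1)$. The lower bound covers randomized methods with unlimited memory and exact function values, provided each design is fixed before it is simulated. A trust-region method matches it under noise of bounded variance. If every iteration is instead capped at a fraction $\theta$ of a full quadratic design, the optimal order of convergence tends to $\sqrt3$ for all $3/4<\theta<1$ and jumps at both ends of this interval.

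## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x,\xi)],\tag{1}$$

where a simulation returns $F(x,\xi)$ but no derivatives. Trust-region methods such as ASTRO-DF (Shashaani et al. 2018) simulate a set of design points, interpolate a polynomial, and step to its minimizer. A polynomial of degree $p$ requires $N_p=\binom{d+p}{p}$ points, so smaller designs are common (Powell 2006).

Ha, Shashaani, and Tran-Dinh (2021) replace the $N_2$ points of ASTRO-DF by $2d+1$ points and argue that the cheaper design outweighs the lost curvature. They also seek an exact almost sure limit for the normalized number $T_\epsilon$ of iterations needed to reach gradient norm $\epsilon$. Together these aims raise a question that is independent of any one algorithm: *with $b$ design points per iteration, what is the best possible almost sure asymptotic behavior of $T_\epsilon$?*

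We answer this question for smooth strongly convex $f$ in high dimension. The natural scale is then $T_\epsilon\approx\log\log(1/\epsilon)/\log\rho$, where $\rho$ is the order of convergence. Theorem 11 gives the optimal $\log\rho$, up to a factor $1+o(1)$, for every average design size between $2d+1$ and a fixed power of $d$. Table 1 lists some values.

Table 1: Optimal order of convergence as $d\to\infty$, for fixed $\alpha$ and fixed integers $j\ge1$, $p\ge2$.

| Average design size $b$ | Optimal order |
|---|---|
| $2d+1$ | $1+(4+o(1))\,d^{-1}\log d$ |
| $d^\alpha$, $1<\alpha<2$ | $1+(4-2\alpha+o(1))\,d^{\alpha-2}\log d$ |
| $N_2/j$ | $(j+1)^{1/j}+o(1)$ |
| $N_3/2$ | $\sqrt7+o(1)$ |
| $N_p\le b=o(d^{p+1})$ | $p+o(1)$ |

Thus no use of memory or randomization improves on Newton's order 2 by a fixed amount with $o(d^3)$ points per iteration. Between optimal methods, shrinking the design from $N_2$ to $2d+1$ points reduces the total number of design points by a factor of only about $\log_2d$. Section 4 treats a hard cap on every iteration. There, 99% of a quadratic design is asymptotically worth no more than 76%.

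Most complexity results for (1) concern the global, polynomial regime. They include almost sure upper bounds for ASTRO-DF (Ha et al. 2024; Dzahini et al. 2026), lower bounds for function values (Kerger 2026; Xia and Yuan 2026), and gradient–Hessian trade-offs (Wu et al. 2026). Closer to our question, Brent et al. (1973) find the optimal order in one variable, and Woźniakowski (1974) treats stationary iterations that use prescribed derivatives. Arjevani et al. (2019) prove a $\log\log(1/\epsilon)$ lower bound for second-order methods, without the sharp constant. Loginov et al. (2026) bound the number of rounds under finite smoothness. To our knowledge, the optimal order as a function of the design size was not known.

Our main contribution is the lower bound. The idea of the matching algorithm, which is to reuse the highest derivative, goes back to Shamanskii (1967) and Brent (1973). Doikov and Grapiglia (2023) give a modern zeroth-order version. The algorithm of Section 4 is related to the partial Hessian methods of Byrd et al. (1988).

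### 1.1 Methods and Their Cost

**Definition 1** (method). Each iteration $k=1,2,\dots$ has two stages.

1. In the *trial stage*, the method visits at most $\sqrt d$ points one after another. Each may depend on everything observed so far.
2. In the *design stage*, it visits a nonempty finite set of points, all chosen before any of them is simulated.

The method reports one iterate $X_k$ during the iteration. It may randomize, store everything, compute without limit, and take further replications at visited points whenever it wishes. We write $W_k$ for the number of visits in the first $k$ iterations, and $T_\epsilon=\min\{k:\|\nabla f(X_k)\|\le\epsilon\}$.

The trial stage accommodates a line search or the acceptance test of the previous candidate. Each pass of a model contraction loop counts as an iteration.

**Definition 2** (optimal order). A method *has order* $\rho>1$ if, for every problem satisfying Assumptions 1 and 2 below,

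$$\limsup_{\epsilon\to0}\frac{T_\epsilon}{\log\log(1/\epsilon)}\le\frac1{\log\rho}\quad\text{almost surely.}$$

Let $\rho_{\rm avg}(d,b)$ be the supremum of the orders of methods that satisfy $\limsup_kW_k/k\le b$ almost surely on every such problem. Let $\rho_{\rm cap}(d,b)$ be the supremum over methods with at most $b$ visits in every iteration. An empty supremum equals 1.

### 1.2 Notations and Definitions

Let $\mathcal P_s$ be the space of real homogeneous polynomials of degree $s$ on $\mathbb R^d$, and let $D_s=\dim\mathcal P_s$. We identify $\mathcal P_1$ with $\mathbb R^d$. We use the rotation-invariant Fischer inner product, in which monomials are orthogonal and $\|u^\alpha\|^2=\alpha!$. For homogeneous polynomials of matching degrees,

$$\langle R(\partial)P,Q\rangle=\langle P,RQ\rangle,\qquad\|RQ\|\ge\|R\|\,\|Q\|.\tag{2}$$

The second relation is Bombieri's inequality (Beauzamy et al. 1990). For $P\in\mathcal P_s$ we also have $\|\partial_uP\|\le\sqrt s\,\|u\|\|P\|$ and $|P(u)|\le\|P\|e^{\|u\|^2/2}$, where $\partial_u$ is the derivative along $u$.

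For subspaces $U\subset\mathcal P_1$ and $V\subset\mathcal P_s$, let $\partial_UV$ be the span of all $\partial_uP$ with $u\in U$ and $P\in V$. The closed unit ball of $V$ is $\mathcal B(V)$.

**Definition 3** (rate function). For integers $p\ge2$ and $j\ge0$, let $\gamma_p(j)=\sum_{i=0}^j(p-1)^i$. Let $\lambda_p$ be the piecewise linear function on $[0,\infty)$ that equals $\log\gamma_p$ at the integers. Set

$$\Psi_p(\theta)=\theta\,\lambda_p(1/\theta),\qquad\theta>0.$$

Since $\gamma_p(j+1)=(p-1)\gamma_p(j)+1$, the function $\lambda_p$ is increasing and concave, with $\lambda_p(0)=0$. Hence $\Psi_p(\theta)$ is nondecreasing and $\Psi_p(\theta)/\theta$ is nonincreasing. Also $\Psi_p(0+)=\log(p-1)$, and $\Psi_p(\theta)=\log p$ for $\theta\ge1$.

**Assumption 1** The function $f$ is infinitely differentiable, and $\mu I\preceq\nabla^2f\preceq LI$ on $\mathbb R^d$ for known constants $0<\mu<1<L$.

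**Assumption 2** Given the past, each replication at $x$ has mean $f(x)$ and variance at most $\sigma^2$, for some unknown $\sigma<\infty$.

Any bounds $0<\mu<L$ can be brought to this form by scaling. We write $x^*$ for the minimizer and $H=\nabla^2f(x^*)$.

## 2 LIMITS THAT THE DESIGN SIZE IMPOSES ON EVERY METHOD

In this section the oracle returns exact values. This also covers additive noise whose law does not depend on $f$, because a method can generate such noise itself.

**Theorem 1** For each $p\ge2$ there are constants $c_p$ and $d_p$ with the following property. For $d\ge d_p$ there is a distribution on real-analytic functions satisfying Assumption 1 such that, for every method and every $1\le b\le2N_p$,

$$\liminf_{\epsilon\to0}\frac{T_\epsilon}{\log\log(1/\epsilon)}\ \ge\ \frac1{(1+c_pd^{-1/(p+2)})\,\Psi_p(b/N_p)}$$

almost surely on the event $\{\limsup_kW_k/k\le b\}$.

By Fubini's theorem, each method obeys this bound almost surely on some fixed function. The proof uses only that a visit reveals one continuous linear functional. The theorem therefore remains true if a visit may return any single partial derivative, of any order.

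The proof follows the Taylor terms at $x^*$ that the data leave undetermined. A design is placed while $x^*$ is still uncertain. As a result, uncertainty in degree $s+1$, differentiated along the uncertainty in $x^*$, survives in degree $s$. Section 2.1 makes this precise. Section 2.2 shows that a derivative tensor with enough unmeasured entries keeps regenerating the error.

### 2.1 A Random Objective and Its Uncertainty Sets

Let $\mathbb B$ consist of the real functions on $\mathbb R^d$ that are $2\pi$-periodic in each variable and extend holomorphically to $\{\|\operatorname{Im}x\|<3\}$, continuously up to the boundary. Give it the supremum norm on this strip. Let $\mathbb H$ be the Hilbert space with orthonormal basis

$$e^{-4\|\omega\|}\big(\cos\langle\omega,x\rangle+\sin\langle\omega,x\rangle\big),\qquad\omega\in\mathbb Z^d.$$

The $\mathbb B$-norms of these functions are summable, so $\mathbb H$ embeds continuously in $\mathbb B$.

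A *standard Gaussian* of a Hilbert space is the sum of an orthonormal basis with independent $N(0,1)$ coefficients. Let $G\in\mathbb B$ be a standard Gaussian of $\mathbb H$, and put

$$f(x)=\tfrac12\|x\|^2+G(x),\qquad\mathcal E=\big\{\|G\|_{\mathbb B}\le\min(\tfrac14,\,1-\mu,\,L-1)\big\}.$$

The event $\mathcal E$ has positive probability. The distribution in Theorem 1 is the law of $f$ given $\mathcal E$. We compute all probabilities without this conditioning.

Let $\mathsf T_s(x)g\in\mathcal P_s$ be the degree-$s$ Taylor term of $g$ at $x$, with complex coefficients when $x$ is complex. For $\|\operatorname{Im}x\|\le1$, Cauchy's estimates give

$$\|\nabla g(x)\|\le\|g\|_{\mathbb B},\qquad\|\nabla^2g(x)\|\le\|g\|_{\mathbb B},\qquad\|\mathsf T_s(x)g\|\le(d+s)^{s/2}\|g\|_{\mathbb B}.\tag{3}$$

So Assumption 1 holds on $\mathcal E$. If $g$ is complex-valued with $\|g\|_{\mathbb B}\le1/2$, then $-\nabla g$ is a contraction of the complex unit ball into the ball of radius $1/2$. Its fixed point $x^*(g)$ depends holomorphically on $g$. On $\mathcal E$ we have $x^*=x^*(G)$, and the derivative in direction $h$ is $-z(h)$, where

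$$z(h)=H^{-1}\nabla h(x^*).$$

At the end of any stage, let $\mathcal G$ be the $\sigma$-field generated by the method's random seed and its observations. Let $\mathbb H'\subset\mathbb H$ consist of the functions that vanish at all visited points. Given $\mathcal G$, we have $G=\bar G+G^0$, where $\bar G$ is known and $G^0$ is a standard Gaussian of $\mathbb H'$. This follows by conditioning on one value at a time (Traub et al. 1988). By Jensen's inequality, a standard Gaussian of any closed subspace of $\mathbb H$ has expected $\mathbb B$-norm at most $\mathbb E\|G\|_{\mathbb B}<\infty$.

Fix a large horizon $n$, and set $q=e^{2n^2}$ and $\tau=\exp(-e^{n^2})$. A quantity is *moderate* if it is at most $\exp(n^c)$. An event is *negligible* if its probability is at most $n^ce^{-n}$. In both cases $c$ depends only on $d$.

The first lemma says that a function chosen from the data is unlikely to vanish at $x^*$ to a precision that the data do not support. It uses the Gaussian rotation of Maurey and Pisier (Pisier 1986).

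**Lemma 2** Let $G'$ be a standard Gaussian of $\mathbb H'$. Let $\phi$ be a random holomorphic function on the complex unit ball, real at real points. Suppose $G$, $G'$ and $\phi$ are independent given $\mathcal G$. On $\mathcal E\cap\{\sup|\phi|\le e^q\}$, outside a negligible event,

$$|\partial_{z(G')}\phi(x^*)|\le q^3\big(|\phi(x^*)|+e^{-q}\big).\tag{4}$$

*Proof.* Call the pair $(G^0,G')$ *bad* if both functions have $\mathbb B$-norm at most $e^n$, the stated event holds, and (4) fails. By Markov's inequality, it suffices to show that being bad is negligible.

Condition on $\mathcal G$ and $\phi$, and let $G_t=\bar G+G^0\cos t+G'\sin t$. For each real $t$, the pair $(G_t-\bar G,\dot G_t)$ has the law of $(G^0,G')$. Put $\alpha=e^{-n}/64$, and suppose this pair is bad at some $t_0\in[0,\alpha]$. For complex $t$ with $|t-t_0|\le8\alpha$, the addition formulas give

$$\|G_t-G_{t_0}\|_{\mathbb B}\le2e^n|t-t_0|\le1/4.$$

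Hence $\psi(t)=\phi(x^*(G_t))$ is holomorphic and bounded by $e^q$ on this disc.

We have $|\psi'|\le e^q/(4\alpha)$ on the concentric disc of radius $4\alpha$, and $|\psi'(t_0)|\ge e^{-q}$. By Jensen's formula, $\psi'$ has $O(q)$ zeros in $[0,\alpha]$. On each interval where $\psi$ is monotone,

$$\int\frac{|\psi'(t)|}{|\psi(t)|+e^{-q}}\,dt\le2\log(1+e^{2q})=O(q).$$

The integrand exceeds $q^3$ at every bad $t$. So the bad $t\in[0,\alpha]$ always have measure $O(1/q)$. By Fubini's theorem, the probability of being bad is $O(1/(\alpha q))$. □

**Theorem 3** There is $c=c(d)$ such that the following holds almost surely on $\mathcal E$, for all large $n$, with $\delta_0=\exp(-n^c)$. There are symmetric compact convex sets $\mathcal S_k^s\subset\mathcal P_s$, for $0\le k\le n$ and $1\le s\le n^2$, with these properties.

- **(S0)** $\mathcal S_0^s\supset\delta_0\mathcal B(\mathcal P_s)$.
- **(S1)** For $k\le l$, some subspace $Z$ of codimension at most $W_l-W_k$ satisfies $\mathcal S_k^s\cap Z\subset\mathcal S_l^s\subset\mathcal S_k^s$.
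- **(S2)** For $k<n$, some subspace $Z_k\subset\mathcal P_1$ of codimension at most $\sqrt d$ satisfies $\partial_uP\in\mathcal S_{k+1}^s$ whenever $u\in\mathcal S_k^1\cap Z_k$, $s<n^2$ and $P\in\mathcal S_{k+1}^{s+1}$.
- **(S3)** If $\mathcal S_n^1\supset\delta\mathcal B(\mathcal P_1)$ with $\sqrt\tau\le\delta\le\delta_0$, then $\|X_k-x^*\|\ge\delta^2$ for all $k\le n$.

*Proof.* By the Borel–Cantelli lemma, we may discard polynomially many negligible events for each $n$.

*Step 1: the sets.* Let $\mathcal Q=\mathcal P_1\oplus\dots\oplus\mathcal P_{n^2}$. For $\hat g=(g,w)\in\mathbb H\oplus\mathcal Q$, define

$$\mathsf J_s(x)\hat g=\big(\mathsf T_i(x)g+\tau w_i\big)_{i=1}^s.$$

The term $\tau w$ makes this map surjective. For a closed subspace $\mathbb H'\subset\mathbb H$, let

$$\mathcal R^s(\mathbb H')=\big\{P:\ \mathsf J_s(x^*)\hat g=(0,\dots,0,P)\text{ for some }\hat g\in\mathcal B(\mathbb H'\oplus\mathcal Q)\big\}.$$

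By (3), this is an ellipsoid of moderate size. Let $\mathbb H_k$ consist of the functions vanishing at the points of the first $k$ iterations. For a moderate $\Lambda\ge1$ chosen in Step 3, set

$$\mathcal S_k^s=\{\Lambda^{-1}P\circ H^{-1/2}:P\in\mathcal R^s(\mathbb H_k)\}.$$

The minimum-norm preimage of $(0,\dots,0,P)$ in $\mathbb H_k\oplus\mathcal Q$ is linear in $P$. Requiring it to lie in $\mathbb H_l\oplus\mathcal Q$ imposes at most $W_l-W_k$ linear conditions. This proves (S1).

For a unit $P\in\mathcal P_s$, let $g(x)=P(H^{1/2}\sin(x-x^*))$, with the sine taken coordinatewise. Its Taylor series at $x^*$ starts with $P\circ H^{1/2}$. It is a trigonometric polynomial with frequencies of norm at most $s$, and $|g|\le e^d$ on $\mathbb R^d$. So $\|g\|_{\mathbb H}\le e^{4s+d}$, which proves (S0).

*Step 2: a derivative bound.* Fix $k<n$ and $s<n^2$. Let $\mathcal G$ and $\mathbb H'$ refer to the end of the trial stage of iteration $k+1$. The design is determined at that moment, so $\mathbb H_{k+1}$ is $\mathcal G$-measurable.

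Let $\mathsf J(x)$ be the restriction of $\mathsf J_s(x)$ to $\mathbb H_{k+1}\oplus\mathcal Q$, and let $\Sigma=\mathsf J(x^*)\mathsf J(x^*)^*\succeq\tau^2I$. We claim that the bilinear map

$$\beta(h,\hat g)=\Sigma^{-1/2}\,(\partial_{z(h)}\mathsf J)(x^*)\,\hat g,\qquad h\in\mathbb H',\quad\hat g\in\ker\mathsf J(x^*),$$

has moderate norm outside a negligible event.

Let $D=D_1+\dots+D_s$, which is polynomial in $n$. Given $\mathcal G$, draw a standard Gaussian $G'$ of $\mathbb H'$ and standard Gaussians $\hat G_1,\dots,\hat G_D$ of $\mathbb H_{k+1}\oplus\mathcal Q$, independently of each other and of $G$. In orthonormal coordinates, let $\mathsf M(x)$ be the square matrix with columns $\mathsf J(x)\hat G_i$. Put $\phi=\det\mathsf M$.

Given $\mathcal G$ and $G$, the matrix $\Gamma=\Sigma^{-1/2}\mathsf M(x^*)$ has independent $N(0,1)$ entries. Outside a negligible event, each column of $\Gamma$ is at distance at least $e^{-n}$ from the span of the earlier columns. Then $|\phi(x^*)|\ge(\tau e^{-n})^D\ge e^{-q}$. Outside another negligible event, $\sup|\phi|$ is moderate, by (3) and Markov's inequality. Lemma 2 now gives

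$$|Y|\le2q^3,\qquad Y:=\frac{\partial_{z(G')}\phi(x^*)}{\phi(x^*)}=\operatorname{tr}\big(\mathsf M^{-1}\partial_{z(G')}\mathsf M\big)(x^*).\tag{5}$$

To bound $|Y|$ from below, condition on $\mathcal G$ and $G$. Choose unit vectors $h$ and $\hat g$ such that $v=\beta(h,\hat g)$ has norm at least $\|\beta\|/2$. Let $\chi_1$ be the Gaussian coordinate of $G'$ along $h$, and $\chi_2$ that of $\hat G_1$ along $\hat g$. Since $\hat g\in\ker\mathsf J(x^*)$, the matrix $\mathsf M(x^*)$ does not depend on $\chi_2$. So $Y$ is affine in each of $\chi_1$ and $\chi_2$, and the coefficient of $\chi_1\chi_2$ is

$$(\Gamma^{-1}v)_1=\langle\nu,v\rangle/\langle\nu,\Gamma e_1\rangle.$$

Here $\nu$ is a unit normal to the last $D-1$ columns of $\Gamma$. With a random sign, it is uniform on the sphere. The coefficient therefore has modulus at least $e^{-2n}\|v\|$ outside a negligible event.

A standard normal variable falls in a given interval of length $2e^{-n}$ with probability at most $e^{-n}$. Apply this first to $\chi_1$, in the coefficient of $\chi_2$, and then to $\chi_2$. We get $|Y|\ge e^{-4n}\|v\|$ outside a negligible event. With (5), this proves the claim.

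*Step 3: proof of (S2).* Take $a\in\mathcal R^1(\mathbb H')$ and $P\in\mathcal R^{s+1}(\mathbb H_{k+1})$. Write $a=\nabla h(x^*)+\tau w'$ with $h\in\mathcal B(\mathbb H')$ and $\|w'\|\le1$. Let $\hat g=(g,w)$ represent $P$. Then $\hat g\in\ker\mathsf J(x^*)$, $\mathsf T_i(x^*)g=-\tau w_i$ for $i\le s$, and $\mathsf T_{s+1}(x^*)g=P-\tau w_{s+1}$.

Differentiating $\mathsf T_i(x)g$ in $x$ along a vector $z$ gives the polynomial $\partial_z(\mathsf T_{i+1}(x)g)$. Hence

$$(\partial_{z(h)}\mathsf J)(x^*)\hat g=(0,\dots,0,\partial_{H^{-1}a}P)+\tau y,$$

where $\|y\|$ is moderate. By Step 2, the left side has a preimage of moderate norm under $\mathsf J(x^*)$. So does $\tau y$, namely $(0,y)$. Thus $\partial_{H^{-1}a}P\in\Lambda\mathcal R^s(\mathbb H_{k+1})$ for a deterministic moderate $\Lambda$.

As in Step 1, $\mathcal R^1(\mathbb H')$ contains a section of $\mathcal R^1(\mathbb H_k)$ of codimension at most $\sqrt d$. Finally,

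$$\partial_{H^{-1/2}a}(P\circ H^{-1/2})=(\partial_{H^{-1}a}P)\circ H^{-1/2}.$$

These facts give (S2).

*Step 4: proof of (S3).* The claim is clear if $\|X_k\|>2$. Otherwise apply Lemma 2 at the end of iteration $n$, with $\phi(x)=\langle e_1,x-X_k\rangle$. Given $\mathcal G$ and $G$, the variable $\langle e_1,z(G')\rangle$ is centered normal with standard deviation

$$\varsigma=\sup\{\langle H^{-1}e_1,\nabla h(x^*)\rangle:h\in\mathcal B(\mathbb H_n)\}.$$

So $\|X_k-x^*\|\ge e^{-n}q^{-3}\varsigma-e^{-q}$ outside a negligible event. The hypothesis of (S3) gives $\varsigma\ge\delta/2-2\tau$. For $c\ge3$ and large $n$, the resulting bound exceeds $\delta^2$. □

### 2.2 Propagation of Uncertainty

The rest of the argument is deterministic. Fix $p\ge2$ and set

$$\zeta=d^{-1/(p+2)},\qquad m=\lceil\zeta d\rceil,\qquad m'=2mD_{p-2},$$

$$K_1=\frac{m^{p+1}}{(p+1)!},\qquad K_0=D_p-\frac{m^p}{p!}-m'd-1.$$

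For large $d$ we have

$$\sqrt d\le m\le d/3,\qquad K_0=(1-O_p(\zeta))N_p,\qquad N_p/K_1=O_p(\zeta).\tag{6}$$

We need two algebraic facts. The first is a leading-monomial count in the style of Macaulay. The second adapts the fact that a dense graph has a subgraph of large minimum degree.

**Lemma 4** If $U\subset\mathcal P_1$ has dimension at least $m$ and $V\subset\mathcal P_{s+1}$ has codimension $c$, then $\partial_UV$ has codimension at most $(s+1)c/m$.

*Proof.* Let $E=(\partial_UV)^\perp$. By (2), $U\cdot E\subset V^\perp$. Choose coordinates with $u_1,\dots,u_m\in U$, and fix a monomial order. The elements of $E$ have $\dim E$ distinct leading monomials. Multiplying these by $u_1,\dots,u_m$ gives leading monomials of elements of $V^\perp$, each at most $s+1$ times. So $m\dim E\le(s+1)c$. □

For a subspace $C\subset\mathcal P_1$, let $V_C$ consist of the elements of $V$ that are polynomials in the linear forms of $C$.

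**Lemma 5** If $V\subset\mathcal P_p$ has dimension greater than $m'd$, there is a subspace $C\subset\mathcal P_1$, called a *core* of $V$, such that:

(i) $\dim V_C\ge\dim V-m'd$;

(ii) $\dim\partial_uV_C>m'$ for every $u$ not orthogonal to $C$;

(iii) $\partial_U^{p-1}V_C=C$ for every subspace $U\subset C$ of codimension at most $2m$ in $C$, and $\dim C>2m$.

*Proof.* Among the maximizers of $\dim V_C-m'\dim C$, take one of smallest dimension. Comparison with $C=\mathcal P_1$ gives (i) and $C\ne0$.

For nonzero $u\in C$, the kernel of $\partial_u$ on $V_C$ is $V_{C\cap u^\perp}$. Minimality then gives (ii). A general $u$ acts on $V_C$ through its projection onto $C$.

For (iii), note that $\partial_U^{p-1}V_C\subset C$. Suppose a nonzero $w\in C$ is orthogonal to it. Then every element of $\partial_wV_C$ vanishes on $U$, and so lies in the span of $(C\cap U^\perp)\cdot\mathcal P_{p-2}$. This span has dimension at most $m'$, contradicting (ii). If $\dim C\le2m$, we could take $U=0$, which is impossible. □

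We now pass from convex sets to subspaces. Fix a list of $t\ge0$ positive iteration sizes, with cumulative sums $W_k$ and total $W_t\le K_1$. An *ideal system* for this list is a family of subspaces $V_k^s(a)\subset\mathcal P_s$. It is indexed by $0\le k\le t$, $1\le s\le p+1$ and integers $a\ge1$, is nondecreasing in $a$, and satisfies the following rules.

- **(V0)** $V_0^s(1)=\mathcal P_s$.
- **(V1)** For $k\le l$, $V_l^s(a)$ is a subspace of $V_k^s(a)$ of codimension at most $W_l-W_k$.
- **(V2)** For each $k<t$ and $a$, some $U\subset V_k^1(a)$ of codimension at most $\sqrt d$ in $V_k^1(a)$ satisfies $\partial_UV_{k+1}^{s+1}(a')\subset V_{k+1}^s(a+a')$ for all $s\le p$ and $a'$.

Lemma 7 will realize $V_k^s(a)$ as the directions in which the uncertainty is at least of order $\delta^a$. Define

$$A_k=\min\{a\ge2:\dim V_k^1(a-1)\ge2m\},$$

so that $A_0=2$.

**Lemma 6** In an ideal system, let $j\ge1$ and $k+j\le t$. If $W_{k+j}-W_{k+1}\le K_0$, then $A_{k+j}\le\gamma_p(j)A_k$.

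*Proof.* Write $A=A_k$. The space $V_{k+1}^{p+1}(1)$ has codimension at most $K_1$. Rule (V2) with $a=A-1$ gives a subspace $U$ of dimension at least $m$. Applying Lemma 4 once, and $p$ times, gives

$$\operatorname{codim}V_{k+1}^p(A)\le m^p/p!,\qquad\operatorname{codim}V_{k+1}^1(pA-1)\le m.\tag{7}$$

Here we used $p(A-1)+1\le pA-1$. Since $\gamma_p(1)=p$ and $d-m\ge2m$, this settles $j=1$.

For $j\ge2$, let $V=V_{k+j}^p(A)$. By (7) and (V1), $\dim V>m'd$. Let $C$ be a core of $V$. Suppose that $1\le i<j$ and that $V_{k+i}^1(\gamma_p(i)A-1)$ meets $C$ in codimension at most $m$. This holds for $i=1$ by (7).

The subspace given by (V2) then meets $C$ in a subspace $U$ of codimension at most $2m$. Also $V\subset V_{k+i+1}^p(A)$. By Lemma 5(iii) and $p-1$ applications of (V2),

$$C=\partial_U^{p-1}V_C\subset V_{k+i+1}^1\big((p-1)(\gamma_p(i)A-1)+A\big)\subset V_{k+i+1}^1\big(\gamma_p(i+1)A-1\big).\tag{8}$$

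By induction, (8) holds up to $i=j-1$. Since $\dim C>2m$, the lemma follows. □

Let $\bar A$ be the largest value of $A_t$ over all ideal systems for the list. Lemma 6 shows that $2\le\bar A\le2p^t$.

**Lemma 7** There is $\delta_*=\delta_*(d,p)>0$ with the following property. Consider $t$ iterations with $W_t\le K_1$, and symmetric convex sets satisfying (S1) and (S2) in degrees up to $p+1$. Suppose $\mathcal S_0^s\supset\delta\mathcal B(\mathcal P_s)$ for $s\le p+1$, where $0<\delta\le\delta_*$. Then $\mathcal S_t^1\supset\delta^{\bar A}\mathcal B(C)$ for some subspace $C$ of dimension $2m$.

*Proof.* There are finitely many lists, so fix one. Suppose there are counterexamples $\mathcal S_k^{s,\nu}$ with $\delta_\nu\to0$. Take all limits along a fixed nonprincipal ultrafilter on the index $\nu$. Define

$$V_k^s(a)=\big\{\lim v_\nu:\ v_\nu\in c\,\delta_\nu^{-a}\mathcal S_k^{s,\nu}\text{ for some constant }c\big\}.$$

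These are subspaces, by convexity and symmetry. They are nondecreasing in $a$ and satisfy (V0).

By approximating a basis of $V=V_k^s(a)$, we obtain linear maps $\iota_\nu:V\to\mathcal P_s$ that converge to the inclusion. For a constant $c$, they satisfy $\iota_\nu\mathcal B(V)\subset c\,\delta_\nu^{-a}\mathcal S_k^{s,\nu}$.

Let $Z_\nu$ be subspaces of codimension at most $r$. By compactness of Grassmannians, $\iota_\nu^{-1}Z_\nu$ converges to a subspace of codimension at most $r$ in $V$. Each of its elements is a limit of points in a constant multiple of $\delta_\nu^{-a}(\mathcal S_k^{s,\nu}\cap Z_\nu)$. Hence (S1) gives (V1). Likewise (S2) gives (V2), because $(u,P)\mapsto\partial_uP$ is bilinear.

The limit is thus an ideal system, so $V=V_t^1(\bar A-1)$ has dimension at least $2m$. For a set of $\nu$ in the ultrafilter, $\iota_\nu$ is injective and $\mathcal S_t^{1,\nu}$ contains the ball of radius $\delta_\nu^{\bar A-1}/(2c)$ in $\iota_\nu V$. This radius eventually exceeds $\delta_\nu^{\bar A}$, a contradiction. □

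The last lemma restores uncertainty in all directions after a design of arbitrary size.

**Lemma 8** Take the sets of Theorem 3 and $k<l$. Suppose that $\mathcal S_k^{s+r}\supset\delta\mathcal B(\mathcal P_{s+r})$, that $\mathcal S_{l-1}^1\supset\delta'\mathcal B(C)$ with $\dim C=2m$, and that $\binom{m+r-1}{r}>W_l-W_k$. Then $\mathcal S_l^s\supset e^{-m}(\delta')^r\delta\,\mathcal B(\mathcal P_s)$.

*Proof.* Choose $U\subset C\cap Z_{l-1}$ of dimension $m$. Let $Z\subset\mathcal P_{s+r}$ be given by (S1), and fix a unit $Q\in\mathcal P_s$. The forms of degree $r$ in $U$ make up a space of dimension $\binom{m+r-1}{r}$. So one of them, $R$, has $\|R\|=1$ and $RQ\in Z$. Hence $P=\delta RQ/\|RQ\|$ lies in $\mathcal S_l^{s+r}$.

In an orthonormal basis of $U$, the Cauchy–Schwarz inequality bounds the sum of the absolute coefficients of $R$ by $(m^r/r!)^{1/2}\le e^m$. By (S2) and convexity, $e^{-m}(\delta')^rR(\partial)P\in\mathcal S_l^s$. By (2),

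$$\langle R(\partial)P,Q\rangle=\delta\|RQ\|\ge\delta.$$

So the support function of $\mathcal S_l^s$ is at least $e^{-m}(\delta')^r\delta$ in every unit direction. □

### 2.3 Iteration Complexity Lower Bound

*Proof of Theorem 1.* Fix an outcome for which Theorem 3 holds and $W_n\le(b+o(1))n$. Divide the first $n$ iterations into consecutive *phases*. A phase ends as soon as it contains more than $K_1$ visits, or at iteration $n$. Its *body* consists of all its iterations but the last, and contains at most $K_1$ visits.

For a phase with $w$ visits, put $r=(p+2)\lceil w/K_1\rceil$. The ratio $\binom{m+r-1}{r}/(r+1)$ is nondecreasing in $r$, and $\binom{m+p}{p+1}>K_1$. Hence $\binom{m+r-1}{r}>w$. Summed over the phases, $\sum r=O_p(W_n/K_1+1)$.

Suppose that at the start of a phase the sets of all degrees up to $s_0\ge p+1$ contain balls of radius $\delta\le\delta_0$. For large $n$ we have $\delta_0\le\min(\delta_*,e^{-m})$. Apply Lemma 7 to the body, and then Lemma 8 to the whole phase. At the end of the phase, the sets of all degrees up to $s_0-r$ contain balls of radius

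$$e^{-m}\delta^{r\bar A+1}\ge\delta^{2r\bar A}.$$

We start from (S0) with $s_0=n^2$. Since $\sum r=O(n)$, the argument runs through every phase. Since $\sum\log(2r\bar A)=O(n)$, the final radius exceeds $\sqrt\tau$. So (S3) gives

$$\min_{k\le n}\|X_k-x^*\|\ge\exp(-e^{\Theta_n}),\qquad\Theta_n=\sum_{\rm phases}\log\bar A+O_p(W_n/K_1)+o(n).\tag{9}$$

Divide each body greedily into *segments*. Extend a segment as long as its iterations other than the first contain at most $K_0$ visits. Lemma 6 gives $\bar A\le2\prod\gamma_p(j)$, where $j$ runs over the segment lengths of the body.

Consider a segment that is not the last in its body. Its iterations other than the first, together with the first iteration of the next segment, contain more than $K_0$ visits. These groups of iterations are disjoint. With $\theta=b/N_p$ and (6), the total number $M$ of segments therefore satisfies

$$M\le W_n/K_0+W_n/K_1+1\le(1+O_p(\zeta))\theta n+o(n).$$

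The segment lengths sum to at most $n$. Concavity gives $\sum\lambda_p(j)\le M\lambda_p(n/M)=n\Psi_p(M/n)$ when $M>0$, and the sum is zero otherwise. The monotonicity properties of $\Psi_p$ now yield

$$\limsup_n\Theta_n/n\le(1+O_p(\zeta))\Psi_p(\theta)+O_p(\zeta\theta)\le(1+c_p\zeta)\Psi_p(\theta).$$

The last step uses $\Psi_p(\theta)\ge\frac12\theta\log2$ for $\theta\le2$.

Finally, $\|\nabla f(x)\|\ge\mu\|x-x^*\|$. So (9) shows that $T_\epsilon\to\infty$, and that $\log\log(\mu/\epsilon)\le\Theta_{T_\epsilon}$ for small $\epsilon$ whenever $T_\epsilon$ is finite. □

## 3 A MATCHING TRUST-REGION ALGORITHM AND COMPLEXITY ANALYSIS

We return to the noisy oracle. Algorithm 1 refreshes the degree-$p$ part of its model in a fraction $\vartheta$ of the iterations. In the terms of Definition 1, the evaluation of the candidate is the trial stage of the next iteration. This shifts $T_\epsilon$ by one.

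---

**Algorithm 1** Trust-region method with two design sizes

**Require:** $X_0\in\mathbb R^d$, $p\ge2$, $\vartheta\in(0,1]$, $\eta\in(0,1)$. Let $\mathcal K=\{\lfloor j/\vartheta\rfloor:j=0,1,\dots\}$, and let $r(k)$ be the largest element of $\mathcal K$ not exceeding $k$. Set

$$a_0=1,\qquad a_{k+1}=(p-1)a_k+(1-\eta)a_{r(k)},\qquad\Delta_k=e^{-a_k}.$$

**For** $k=0,1,2,\dots$, let $\bar F_k(x)$ denote the mean of $\lceil(k+1)^2\Delta_k^{-2p-2}\rceil$ new replications at $x$.

1. *Design.* Estimate $f$ at $X_k+\Delta_k\alpha$ for all multi-indices with $|\alpha|\le p$ if $k\in\mathcal K$, and with $|\alpha|\le p-1$ otherwise. Let $g_k$ be the forward-difference gradient.
2. *Model.* Let $M_k(u)$ be the polynomial of degree at most $p$ that interpolates $\bar F_k(X_k+u)$ on the design. If $k\notin\mathcal K$, its degree-$p$ part is fixed to be that of $M_{r(k)}$.
3. *Subproblem.* Let $Y_k=X_k+u_k$, where $u_k$ minimizes $M_k$ over $\|u\|\le(\|g_k\|+\Delta_k)^{1/2}$.
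4. *Update.* If $\bar F_k(Y_k)\le\bar F_k(X_k)-\|g_k\|^2/(4L)+\Delta_k$, set $X_{k+1}=Y_k$. Otherwise set $X_{k+1}=X_k-g_k/L$.

---

Each design is a principal lattice, so the interpolant exists and is unique. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely all estimates in all sufficiently late iterations have error at most $\Delta_k^{p+1}$. We work on this event, and constants may depend on $f$ and $d$. Put

$$z_k=\max\{\|X_k-x^*\|,\Delta_k\}.$$

The next lemma uses only the update rule, the accuracy of the estimates, $\Delta_k\to0$, and the bound $\|g_k-\nabla f(X_k)\|=O(\Delta_k)$. That bound follows from Assumption 1.

**Lemma 9** We have $z_k\to0$. If $\|Y_k-x^*\|=o(z_k)$, then $X_{k+1}=Y_k$ for all large $k$.

*Proof.* In both branches of the update,

$$f(X_{k+1})\le f(X_k)-\|\nabla f(X_k)\|^2/(8L)+O(\Delta_k).$$

By strong convexity, the optimality gap contracts by the factor $1-\mu/(4L)$, up to an error $O(\Delta_k)$. So $z_k\to0$.

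For the second claim, use $f(X_k)-f(x^*)\ge\|\nabla f(X_k)\|^2/(2L)$ and $\|g_k\|^2\le\frac32\|\nabla f(X_k)\|^2+O(\Delta_k^2)$. They give

$$\bar F_k(Y_k)-\bar F_k(X_k)+\frac{\|g_k\|^2}{4L}\le-\frac{\mu^2}{8L}\|X_k-x^*\|^2+o(z_k^2)+O(\Delta_k^2).$$

The right side is eventually below $\Delta_k$. □

**Theorem 10** Let Assumptions 1 and 2 hold. Algorithm 1 has average design size at most $\vartheta N_p+N_{p-1}+1$. For any $1<\rho<\exp\Psi_p(\vartheta)$, it has order $\rho$ when $\eta$ is small enough. Almost surely, it reaches an $\epsilon$-stationary iterate after $O(\epsilon^{-2p-2}(\log\log(1/\epsilon))^3)$ replications.

*Proof.* The bound on the design size is immediate. Let $\omega_k=z_k+z_{r(k)}$, which tends to zero.

At a refresh $r$, interpolation recovers the degree-$p$ Taylor term at $X_r$ with error $O(\Delta_r)$. So the degree-$p$ part of $M_k$ differs from the Taylor term at $X_k$ by $O(\omega_k)$. The remaining part of the difference between $M_k$ and the Taylor polynomial is then $O(\omega_k\Delta_k^p)$ on the design. By scaling, the coefficients of degree $i\le p$ have error $O(\omega_k\Delta_k^{p-i})$.

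It follows that $\nabla^2M_k\to H$ uniformly on the trust region, and that

$$\|\nabla M_k(x^*-X_k)\|=O(\omega_kz_k^{p-1}).$$

The trust region eventually contains $x^*-X_k$, because $\|X_k-x^*\|=O(\|g_k\|+\Delta_k)$. Strong convexity of the model gives $\|Y_k-x^*\|=O(\omega_kz_k^{p-1})=o(z_k)$. By Lemma 9, late candidates are accepted and $z_k$ is eventually nonincreasing. Therefore

$$\|X_{k+1}-x^*\|=O(z_k^{p-1}z_{r(k)}).$$

Let $y_k=-\log z_k\le a_k$. Since $y_k\to\infty$, for large $k$ we have

$$y_{k+1}\ge\min\{a_{k+1},\ (p-1)y_k+(1-\eta/2)y_{r(k)}\}.$$

Suppose $y_r=\beta a_r$ at a late refresh $r$, where $0<\beta\le1$. If $r(k)=r$ and $y_k\ge\beta a_k$, the second entry of the minimum is at least

$$\beta(a_{k+1}+\eta a_r/2)\ge(1+c)\beta a_{k+1}.$$

Here $c>0$ is fixed, because the gaps of $\mathcal K$ are bounded. By induction, $y_k/a_k\ge\min\{1,(1+c)\beta\}$ from iteration $r+1$ through the next refresh. After finitely many refreshes, $y_k=a_k$ for all later $k$. That is, $\|X_k-x^*\|\le\Delta_k$.

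Across a gap of length $j$, the sequence $a_k$ grows by a factor of at least $(1-\eta)\gamma_p(j)$. The gaps equal $\lfloor1/\vartheta\rfloor$ or $\lceil1/\vartheta\rceil$ and have mean $1/\vartheta$. Hence

$$\liminf_kk^{-1}\log a_k\ge\Psi_p(\vartheta)+\log(1-\eta),$$

which gives the order.

If $T_\epsilon$ stays bounded, the replication bound is trivial. Otherwise $\epsilon<L\Delta_{T_\epsilon-1}$ for small $\epsilon$, and the number of replications is $O(T_\epsilon^3\epsilon^{-2p-2})$. □

Combining the two bounds gives the main result. As $p$ varies, its ranges cover every $b\ge2d+1$.

**Theorem 11** Fix $p\ge2$. Under Assumptions 1 and 2, as $d\to\infty$,

$$\log\rho_{\rm avg}(d,b)=(1+o(1))\,\Psi_p(b/N_p)$$

uniformly for $2N_{p-1}-1\le b\le2N_p$.

*Proof.* Theorem 1 gives the upper estimate. For the lower estimate, let $\theta=b/N_p$ and apply Theorem 10 with

$$\vartheta=\min\{1,(b-N_{p-1}-1)/N_p\}.$$

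If $p\ge3$, then $\vartheta=\min\{1,\theta\}-O_p(1/d)$. The claim follows because $\Psi_p$ is uniformly continuous and at least $\log2$.

If $p=2$ and $b\ge d\log d$, then $\vartheta\ge(1-o(1))\min\{1,\theta\}$. The claim follows because $\Psi_2(\theta)/\theta$ is nonincreasing.

Finally, let $p=2$ and $2d+1\le b<b'=d\log d$. Take the method for $b'$ and split its designs over consecutive iterations, so that the iteration count grows asymptotically by the factor $b'/b$. This is possible because each design has more than $d$ points. The average size is now at most $b$, and the logarithm of the order is

$$(1-o(1))\,\frac b{b'}\,\Psi_2(b'/N_2)=(1-o(1))\,\theta\log d.$$

In this range $\Psi_2(\theta)\le\theta\log d$ for large $d$. □

## 4 QUADRATIC DESIGNS OF FIXED SIZE

Solvers often use the same number of points in every iteration. Under such a cap the answer changes. For comparison, Theorem 11 gives the limiting order $2^{2\theta-1}3^{1-\theta}$ for an average size $\theta N_2$ with $1/2\le\theta\le1$.

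**Theorem 12** Fix $\theta>0$. Under Assumptions 1 and 2, as $d\to\infty$:

(i) if $\theta>1$, then $\rho_{\rm cap}(d,\theta N_2)\to2$;

(ii) if $3/4<\theta<1$, then $\rho_{\rm cap}(d,\theta N_2)\to\sqrt3$;

(iii) if $\theta<3/4$, then $\limsup\rho_{\rm cap}(d,\theta N_2)\le t_0$, where $t_0=1.671\ldots$ is the real root of $t^3=t+3$.

The method for (ii) measures the Hessian only on a half-dimensional subspace that nearly contains the current error. By symmetry of the Hessian, the next error then lies near the conjugate subspace.

---

**Algorithm 2** Three quarters of a quadratic design

**Require:** $X_0\in\mathbb R^d$ and $1<\rho<\sqrt3$. Set $\Delta_k=\exp(-\rho^k)$ and $B_{-1}=I$. Choose a subspace $U_0$ of dimension $\lfloor d/2\rfloor$, and let $U_{-1}=U_0^\perp$.

**For** $k=0,1,2,\dots$, use the sample sizes of Algorithm 1 with $p=2$.

1. *Design.* Extend an orthonormal basis of $U_k$ to an orthonormal basis $v_1,\dots,v_d$. Estimate $f$ at $X_k$, at all $X_k\pm\Delta_kv_i$, and at $X_k+\Delta_k(v_i+v_j)$ for $i<j$ with $v_i\in U_k$. Let $g_k$ be the central-difference gradient.
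2. *Model.* Define the symmetric matrix $B_k$ by two conditions. If $v_i\in U_k$, then $v_i^\top B_kv_j$ is the second difference from the design, for every $j$. On $U_{k-1}\times U_{k-1}$, the forms $B_k$ and $B_{k-1}$ agree.
3. *Step.* Obtain $\tilde B_k$ by clipping the eigenvalues of $B_k$ to $[\mu/2,2L]$. Set $Y_k=X_k-\tilde B_k^{-1}g_k$ and $U_{k+1}=\tilde B_k^{-1}U_k^\perp$.
4. *Update* as in Algorithm 1.

---

*Proof of Theorem 12.* Part (i) follows from Theorem 10 with $p=2$ and $\vartheta=1$, together with Theorem 1 for $p=3$, since $\Psi_3(0+)=\log2$.

*Attainability in (ii).* Algorithm 2 visits $\frac38d^2+O(d)$ points per iteration, which is below $\theta N_2$ for large $d$. The subspaces $U_{k-1}$ and $U_k$ are orthogonal complements for the inner product $\tilde B_{k-1}$, whose condition number is bounded. So $B_k$ is well defined, and the projections associated with $\mathbb R^d=U_{k-1}\oplus U_k$ are uniformly bounded.

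Lemma 9 gives $z_k\to0$. Let $E_k=B_k-H$. The difference formulas give

$$\|E_ku\|=O(z_k)\|u\|\quad\text{for }u\in U_k,\qquad\text{and hence}\qquad\|E_k\|=O(z_k+z_{k-1}).\tag{10}$$

So clipping eventually has no effect.

Write $x_k=X_k-x^*$. Since $g_k=Hx_k+O(z_k^2)$, we have

$$Y_k-x^*=B_k^{-1}E_kx_k+O(z_k^2)=o(z_k).$$

Late candidates are therefore accepted, and $z_k$ is eventually nonincreasing.

For a unit $u\in U_k$, symmetry gives $\langle u,E_kx_k\rangle=\langle E_ku,x_k\rangle=O(z_k^2)$. So $E_kx_k$ is within $O(z_k^2)$ of $U_k^\perp$, and $x_{k+1}$ is within $O(z_k^2)$ of $U_{k+1}$. Applying (10) to the two orthogonal components of $x_{k+1}$ yields

$$\|x_{k+2}\|=O(z_{k+1}^2+z_k^3).$$

Let $\beta_k=-\rho^{-k}\log z_k$, which lies in $(0,1]$ for large $k$. Since $\rho<2$ and $\rho^2<3$, there is $c>0$ such that eventually

$$\beta_{k+2}\ge\min\{1,(1+c)\beta_{k+1},(1+c)\beta_k\}.$$

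Thus $\beta_k=1$ for all large $k$, and the method has order $\rho$.

*Optimality in (ii).* Use Section 2 with $p=2$. For large $d$, every iteration has at most $\theta N_2\le K_0$ visits. Lemma 6 gives $A_{k+2}\le3A_k$, so a body of $t$ iterations has $\bar A\le4\cdot3^{t/2}$. There are $O(\zeta n)+1$ phases. Hence (9) gives $\limsup\Theta_n/n\le\frac12\log3+O(\zeta)$.

*Proof of (iii).* In an ideal system, consider $V=V_{k+2}^2(A_k)$ and $V'=V_{k+3}^2(A_{k+1})$. By (7) and (V1), both have dimension at least $(1-\theta-o(1))d^2/2$. By Lemma 5(i), their cores $C$ and $C'$ have dimension at least $(\sqrt{1-\theta}-o(1))d$. For large $d$ this exceeds $d/2+\sqrt d$.

By (8), $C\subset V_{k+2}^1(3A_k-1)$. The subspace supplied by (V2) meets $C$ in dimension greater than $d/2$. It therefore contains a vector $u$ not orthogonal to $C'$. By Lemma 5(ii), the space

$$\partial_uV'\subset V_{k+3}^1(3A_k+A_{k+1}-1)$$

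has dimension greater than $m'=2m$. So $A_{k+3}\le A_{k+1}+3A_k$.

Since $A_0=2$, $A_1\le4$ and $A_2\le6$, induction gives $\bar A\le3t_0^t$. Now (9) gives $\limsup\Theta_n/n\le\log t_0+O(\zeta)$. □

## 5 CONCLUSION

For smooth strongly convex problems in high dimension, the function $\Psi_p$ gives the optimal trade-off between iterations and design points. Refreshing the highest affordable derivative at regular intervals attains it, and no use of memory or randomization does asymptotically better. A cap on each iteration is a real restriction. Between three quarters of a quadratic design and a full one, additional points do not raise the limiting order.

The results take $\epsilon\to0$ before $d\to\infty$, so they do not predict performance at small budgets. We do not claim that the replication counts are optimal. The exact order in a fixed dimension, and the capped order at a fixed fraction $\theta\le3/4$ or $\theta=1$, are not determined here.
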